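\documentclass[10pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Note on Sharp Logarithmic Amplification of Source Noise\\ by Transfer Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The known error bound for the Transfer Elastic Net contains the $\ell_1$ error of the source estimate divided by an eigenvalue of the regularized design.
We determine how far this term can be improved when the source error is Gaussian.
On every design, including singular ones, independent source errors are amplified in squared $\ell_2$ norm by a factor of at most $O(\log p)$.
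For isotropic errors, where the known bound gives a large factor $L$, the factor is $O(\log\min\{L,\sqrt p\})$.
We construct standardized designs that attain this logarithm.
\end{abstract}

\section{Introduction}

The Lasso \citep{tibshirani} can be unstable when predictors are strongly correlated, and the Elastic Net \citep{zou} adds a quadratic penalty to stabilize it.
Both methods have versions that reuse an estimate from a related source problem.
The Transfer Lasso \citep{takada2020} penalizes the $\ell_1$ distance to that estimate, as does the method of \cite{bastani}.
The Transfer Elastic Net \citep{tomonakaki} also penalizes the squared $\ell_2$ distance.
A source estimate is noisy, and correlated predictors may magnify its noise when the model is refitted.
We study how large this effect can be.

Consider the model $y=X\beta^*+\varepsilon$, where $\beta^*\in\R^p$ has $s$ non-zero entries.
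The design $X\in\R^{n\times p}$ is fixed and standardized: its columns are centered, and $\Sigma=X^\top X/n$ has unit diagonal.
Given a source estimate $\tilde\beta$, the Transfer Elastic Net $\hat\beta$ minimizes
\begin{align*}
\mathcal L(\beta)=\frac1{2n}\|y-X\beta\|_2^2
&+\lambda\alpha\left\{\rho\|\beta\|_1+(1-\rho)\|\beta\|_2^2\right\}\\
&+\lambda(1-\alpha)\left\{\rho\|\beta-\tilde\beta\|_1+(1-\rho)\|\beta-\tilde\beta\|_2^2\right\},
\end{align*}
where $\lambda>0$, $\alpha\in[0,1]$, and $\rho\in(0,1]$ are non-random.
The case $\rho=1$ is the Transfer Lasso.
If there are several minimizers, any measurable choice is allowed.
Let $\phi\ge0$ be the smallest eigenvalue of $\Sigma$, and put
\[
\Delta=\tilde\beta-\beta^*,\qquad \lambda_1=\lambda\rho,\qquad \lambda_2=2\lambda(1-\rho),\qquad \kappa=\phi+\lambda_2 .
\]

Extending a result of \cite{takada2020}, \citet[Theorem~1]{tomo} gave a high-probability bound $U_{\mathrm{TENet}}$ on $\|\hat\beta-\beta^*\|_2$.
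Because of its source error term, this bound satisfies
\begin{equation}\label{eq:old}
U_{\mathrm{TENet}}^2\ \ge\ \frac{2(1-\alpha)\lambda_1\|\Delta\|_1}{\phi_{\mathrm{TENet}}+\lambda_2},
\end{equation}
where $\phi_{\mathrm{TENet}}$ is a generalized restricted eigenvalue.
When this eigenvalue tends to zero, only the quadratic penalty keeps \eqref{eq:old} finite.
The guarantees of \cite{bastani} and \cite{li} for related estimators also need eigenvalue or compatibility conditions.
\cite{takada2023} treat a random source estimate asymptotically, with $p$ fixed and a non-singular limiting design.
In compressed sensing, $\ell_2$ instance optimality cannot hold uniformly over signals with few measurements \citep{cohen}, but $\ell_1$ minimization achieves it in probability for Gaussian designs \citep{wojtaszczyk}.
Lower bounds for the Lasso on ill-conditioned designs, such as those of \cite{pathak}, concern shrinkage bias and the noise in $y$.

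We let the source error be Gaussian and leave the design arbitrary.
We first show that the contribution of the source noise is controlled by its $\ell_2$ size times a logarithm, with no eigenvalue condition.
We then construct designs on which the logarithm is attained.
Together, these results give the exact order of the worst-case amplification over a wide range of parameters.
To our knowledge, both are new even for the Transfer Lasso.

\section{Estimation Error Bound}

We work under two distributional conditions.

\begin{assumption}[Gaussian target noise]\label{as:target}
$\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.
\end{assumption}

\begin{assumption}[Gaussian source error]\label{as:source}
$\Delta\sim\mathcal N(\theta,\Gamma)$ is independent of $\varepsilon$, where $\Gamma\ne0$ and $\theta$ has $s'$ non-zero entries.
\end{assumption}

For example, Assumption~\ref{as:source} holds when $\tilde\beta$ is the least squares estimate from an independent Gaussian linear model with a fixed design of full column rank.
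Then $\theta$ is the difference between the source and target coefficients.
We measure the source noise by
\[
\nu^2=\max_{\|b\|_\infty\le1}b^\top\Gamma b .
\]
If the entries of $\Delta$ are independent, then $\nu^2=\tr\Gamma=\E\|\Delta-\theta\|_2^2$.
In general, averaging over sign vectors gives $\nu^2\ge\tr\Gamma$, and $\nu^2/\tr\Gamma$ is at most the largest eigenvalue of the correlation matrix of $\Delta$.
Below, a fraction with denominator zero is read as $0$ if its numerator is zero, and as $+\infty$ otherwise.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:target} and~\ref{as:source} hold, and put
\[
U_0=\frac{2\lambda_1\{\alpha\sqrt s+(1-\alpha)\sqrt{s'}\}+\lambda_2\|(1-\alpha)\theta-\alpha\beta^*\|_2}{\kappa},
\qquad
\Lambda=\sqrt p\,\min\left\{1,\frac{\lambda_1}{\kappa\nu}\right\}.
\]
There is a universal constant $C$ such that, for every standardized design and every $t\ge0$,
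\[
\|\hat\beta-\beta^*\|_2\le U_0+C\nu\sqrt{\log(2+\Lambda)+t}
\]
with probability at least $1-e^{-t}-2p\exp\{-n\lambda_1^2/(8\sigma^2)\}$.
\end{theorem}

The term $U_0$ accounts for shrinkage bias and does not involve $\Gamma$.
The whole effect of the source noise is in the second term, which is $O(\nu\sqrt{\log p})$ for fixed $t$, whatever the design.
If $\alpha=0$ and $\theta=0$, then $U_0=0$, so the bound is finite even for the Transfer Lasso with $p>n$ and duplicated predictors.

\begin{remark}\label{rem:compare}
The bound of \cite{tomo} has a free parameter $c$, and $c=\rho/2$ gives the failure probability $2p\exp\{-n\lambda_1^2/(8\sigma^2)\}$.
For this $c$ and $\alpha\le1/2$, the set over which $\phi_{\mathrm{TENet}}$ is computed contains every $v$ with $\|v-\Delta\|_1\le\|\Delta\|_1$.
If $\Delta$ has no zero entry, every line through the origin contains such a $v\ne0$, and hence $\phi_{\mathrm{TENet}}=\phi$.
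For $\theta=0$ and $\Gamma=\tau^2I_p$, the right side of \eqref{eq:old} is therefore of order
\[
p\tau^2L,\qquad\text{where } L=\frac{\lambda_1}{\kappa\tau}.
\]
Theorem~\ref{thm:upper} replaces it by $p\tau^2\log(2+\Lambda)$ with $\Lambda=\min\{L,\sqrt p\}$.
When $\Delta$ is sparse or $\alpha>1/2$, $\phi_{\mathrm{TENet}}$ can exceed $\phi$, and the earlier bound may be smaller than $U_0$.
\end{remark}

\begin{remark}
Some randomness in $\Delta$ is necessary.
Let $p$ be odd, $\alpha=0$, $\varepsilon=0$, and $\Delta=(0,\tau,\ldots,\tau)^\top$ with $\tau>0$.
Take centered orthonormal vectors $e_1,e_2$.
Let the first column of $X/\sqrt n$ be $e_1$, and let the others be $(e_1\pm\sqrt3e_2)/2$, with each sign used equally often.
If $\|\Delta\|_1\ge4\lambda_1$ and $\lambda_2=2\lambda_1/\|\Delta\|_1$, the optimality conditions show that $\hat\beta$ differs from $\tilde\beta$ only in its first entry, by $(\|\Delta\|_1/2-\lambda_1)/(1+\lambda_2)$.
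The error is then at least $\|\Delta\|_1/6$, while the right side of \eqref{eq:old} is at most $\|\Delta\|_1^2$.
\end{remark}

The proof of Theorem~\ref{thm:upper} couples the Gaussian measure with its conditional versions, in the manner of \cite{marton} and \cite{talagrand}.
Like \cite{blt}, we treat the $k$ largest coordinates at an entropy cost of order $k\log(ep/k)$.
Summing separate bounds over dyadic $k$ would lose a second logarithm.
We avoid this loss by choosing the couplings so that their displacements at different scales are almost orthogonal, in the one-sided sense of Lemma~\ref{lem:coupling}.

\section{Lower Bound}

The logarithm enters Theorem~\ref{thm:upper} through a counting argument, so one might expect it to be removable.
The next theorem shows that it is attained.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,G_0>0$ with the following property.
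Let Assumptions~\ref{as:target} and~\ref{as:source} hold with $\theta=0$ and $\Gamma=\tau^2I_p$.
Let $\alpha\le1/3$, $s\le p/2$, $n>p$, and $\lambda_1\ge\sigma\sqrt{(\log p)/n}$.
Fix a number $\phi\ge0$, define $\kappa$ and $\Lambda$ as above, and suppose that
\[
G:=\Lambda\min\{1,\tau/\lambda_1\}\ge G_0 .
\]
Then there is a standardized design for which $\Sigma$ has smallest eigenvalue $\phi$ and, with probability at least $9/10$, every minimizer of $\mathcal L$ satisfies
\[
\|\hat\beta-\beta^*\|_2^2\ge c_0\,p\tau^2\log G .
\]
If $\phi=0$, the condition $n>p$ can be replaced by $n\ge2+p/G$.
\end{theorem}

Each block of the design has three kinds of columns.
Many \emph{copies} of $d$ orthogonal predictors pool the source noise into a $d$-dimensional Gaussian vector.
For each sign pattern of this vector, up to a global sign, there is one \emph{hub} and a family of \emph{connectors} attached to it.
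The cheapest way to cancel the pooled noise uses the connectors of a single hub, and this puts a fixed fraction of the $\ell_1$ norm of the pooled noise on the coefficient of that hub.
The squared error thus grows by a factor of order $d$.
The hubs and connectors take up only $e^{O(d)}$ columns.

Applying Theorem~\ref{thm:upper} with $t=2$ and Theorem~\ref{thm:lower} with $G\ge\sqrt\Lambda$ gives matching bounds.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:target} and~\ref{as:source} hold with $\theta=0$ and $\Gamma=\tau^2I_p$, and let $\alpha=0$, $s\le p/2$, and $n>p$.
Suppose that $\Lambda=\min\{L,\sqrt p\}$ exceeds a sufficiently large universal constant and that
$4\sigma\sqrt{(\log p)/n}\le\lambda_1\le\tau\sqrt\Lambda$.
Then, up to universal constant factors,
\[
\sup_X\ \frac{\operatorname{median}\|\hat\beta-\beta^*\|_2^2}{\E\|\tilde\beta-\beta^*\|_2^2}\ \asymp\ \log\min\{L,\sqrt p\},
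\]
where $X$ ranges over the standardized designs for which $\Sigma$ has smallest eigenvalue $\phi$.
\end{corollary}

The corollary measures how much the quadratic penalty protects against source noise under strong correlation.
At $\phi=0$, the term \eqref{eq:old} is infinite for the Transfer Lasso, and gives the factor $L=\rho/\{2(1-\rho)\tau\}$ for the Transfer Elastic Net.
In the range of Corollary~\ref{cor:exact}, the true worst-case factors are of order $\log p$ and $\log\min\{L,\sqrt p\}$.
The quadratic penalty therefore helps, but by at most a logarithmic factor.

\begin{remark}
Corollary~\ref{cor:exact} needs some upper limit on $\lambda_1$, because for $\alpha=0$ the estimator returns $\tilde\beta$ as $\lambda\to\infty$.
The limit $\tau\sqrt\Lambda$ can be replaced by $\tau\Lambda^{1-\delta}$ for any fixed $\delta\in(0,1)$, with constants depending on $\delta$.
We do not determine the exact order beyond that range.
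\end{remark}

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{thm:upper}}

Let $\gamma$ be the standard Gaussian measure, $\gamma_A=\gamma(\,\cdot\mid A)$, and $\mathcal W$ the quadratic Wasserstein distance.
We use two published facts, valid in every dimension.
First, if $f$ is $K$-Lipschitz, then $\gamma(f-\E f\ge r)\le\exp\{-r^2/(2K^2)\}$ for $r>0$ \citep{ledoux}.
Second, $\mathcal W^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\,\|\,\gamma)$ for every probability measure $\mu$ \citep{talagrand}. In particular,
\begin{equation}\label{eq:T2}
\mathcal W^2(\gamma_A,\gamma)\le2\log\{1/\gamma(A)\}.
\end{equation}

Write $\Delta=\theta+\xi$, where $\xi=\Gamma^{1/2}z$ and $z\sim\gamma$.
Most of the proof concerns the centered objective
\[
F(v)=\frac1{2n}\|\varepsilon-Xv\|_2^2+\frac{\lambda_2}2\|v\|_2^2+\lambda_1\left\{\alpha\|v\|_1+(1-\alpha)\|v-\xi\|_1\right\}.
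\]
Let $v$ be a minimizer.
There are subgradients $a$ and $b$ of the $\ell_1$ norm, at $v$ and $v-\xi$ respectively, such that
\begin{equation}\label{eq:kkt}
\frac1nX^\top(\varepsilon-Xv)-\lambda_2v=\lambda_1g,\qquad g=\alpha a+(1-\alpha)b\in[-1,1]^p .
\end{equation}
We fix any measurable choice of $(v,a,b)$ as a function of $(z,\varepsilon)$.
Let $x_j$ be $v_j$ minus its projection onto the interval with endpoints $0$ and $\xi_j$.
Then $\|v\|_2\le\|x\|_2+\|\xi\|_2$, and
\begin{equation}\label{eq:outside}
x_j\ne0\quad\Longrightarrow\quad
g_j=\sgn x_j,\qquad v_j\sgn x_j\ge|x_j|,\qquad (v_j-\xi_j)\sgn x_j\ge|x_j| .
\end{equation}
Our task is to bound $\|x\|_2$. The first lemma deals with the target noise.

\begin{lemma}\label{lem:mean}
Let $\bar g(\varepsilon)=\E_z\,g(z,\varepsilon)$.
Then $\|\bar g(\varepsilon)\|_\infty\le1/2$ with probability at least $1-2p\exp\{-n\lambda_1^2/(8\sigma^2)\}$.
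\end{lemma}

\begin{proof}
We use the standard non-expansiveness of the residual $r=\varepsilon-Xv$ \citep[see, e.g.,][]{bt}.
Take minimizers for the same $z$ and two values of $\varepsilon$, and let $\delta$ denote differences.
Monotonicity of subgradients gives $\delta g_j\,\delta v_j\ge0$ for each $j$, and \eqref{eq:kkt} gives $X^\top\delta r/n=\lambda_1\delta g+\lambda_2\delta v$.
Thus $\delta r^\top X\delta v\ge0$.
Since $\delta\varepsilon=\delta r+X\delta v$, it follows that $\|\delta r\|_2\le\|\delta\varepsilon\|_2$, and so
\[
\lambda_1|\delta g_j|\le|(X^\top\delta r)_j|/n\le\|\delta\varepsilon\|_2/\sqrt n .
\]
In particular, $g$ does not depend on the choice of minimizer.
The symmetry of $F$ then gives $g(-z,-\varepsilon)=-g(z,\varepsilon)$.
Hence $\bar g_j$ is odd and Lipschitz with constant $1/(\lambda_1\sqrt n)$.
Gaussian concentration and a union bound prove the claim.
\end{proof}

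Until the final step we fix $\varepsilon$ with $\|\bar g(\varepsilon)\|_\infty\le1/2$, and regard all quantities as functions of $z$.
Put $V(z)=\min F$ and $u=(1-\alpha)\Gamma^{1/2}b$.
By the definition of $\nu$, we have $\|u\|_2\le\nu$ and $\|\Gamma^{1/2}w\|_1\le\nu\|w\|_2$ for all $w$.
The latter shows that $V$ is $\lambda_1\nu$-Lipschitz.
A prime marks a quantity evaluated at $z'$.

\begin{lemma}\label{lem:twopoint}
For all $z$ and $z'$,
\[
\frac\kappa2\|v-v'\|_2^2+\lambda_1\sum_{j=1}^p(|x_j|-g_j'x_j)\le V(z)-V(z')+\lambda_1\langle u',z-z'\rangle ,
\]
and every term on the left is non-negative.
\end{lemma}

\begin{proof}
The quadratic part of $F$ is $\kappa$-strongly convex and has gradient $-\lambda_1g'$ at $v'$.
Using $\|v'\|_1=\langle a',v'\rangle$ and $\|v'-\xi'\|_1=\langle b',v'-\xi'\rangle$, we get
\begin{align*}
V(z)-V(z')\ge{}&\frac\kappa2\|v-v'\|_2^2-\lambda_1(1-\alpha)\langle b',\xi-\xi'\rangle\\
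&+\lambda_1\sum_j\Big[\alpha(|v_j|-a_j'v_j)+(1-\alpha)\{|v_j-\xi_j|-b_j'(v_j-\xi_j)\}\Big].
\end{align*}
The second term equals $-\lambda_1\langle u',z-z'\rangle$.
Each square bracket is non-negative, and by \eqref{eq:outside} it is at least $|x_j|-g_j'x_j\ge0$.
\end{proof}

\begin{lemma}[Almost orthogonal couplings]\label{lem:coupling}
Let $\gamma(A)=e^{-h}>0$.
For each $k$ in a finite set of positive integers, let $w_k$ be a measurable function on $A$ with at most $e^{H_k}$ values.
There are random vectors $z'\sim\gamma$, $z_0\sim\gamma_A$, and $z_k\sim\gamma_A$ on one probability space such that
\begin{itemize}
\item[i.] each $w_k(z_k)$ is independent of $z'$;
\item[ii.] $\E\|z_0-z'\|_2^2\le2h$ and $D_k:=\E\|z_k-z_0\|_2^2\le8h+4H_k$;
\item[iii.] $\E\langle z_k-z_0,z_l-z_0\rangle\le\frac12\min\{D_k,D_l\}$ for $k\ne l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(z',z_0)$ be an optimal coupling of $\gamma$ and $\gamma_A$.
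Draw labels $W_k$, independently of each other and of $(z',z_0)$, where $W_k$ has the law of $w_k$ under $\gamma_A$.
For each value $w$ of positive probability, fix an optimal coupling of $\gamma_A$ and $\gamma_{k,w}=\gamma(\,\cdot\mid A,\ w_k=w)$.
Given $z_0$ and $W_k=w$, draw $z_k$ from the conditional law of this coupling, using fresh randomness for each $k$.
Then $z_k$ has law $\gamma_{k,w}$ given $W_k=w$.
Hence $z_k\sim\gamma_A$ and $w_k(z_k)=W_k$, which proves (i).

The entropy of $W_k$ is at most $H_k$. By \eqref{eq:T2} and the triangle inequality,
\[
D_k=\E\,\mathcal W^2(\gamma_A,\gamma_{k,W_k})
\le2\mathcal W^2(\gamma_A,\gamma)+2\E\,\mathcal W^2(\gamma,\gamma_{k,W_k})
\le4h+4(h+H_k).
\]
Together with \eqref{eq:T2} for $(z',z_0)$, this proves (ii).

For $k\ne l$, the vector $z_k$ is independent of $W_l$.
Given $W_l=w$, the pair $(z_k,z_l)$ is therefore a coupling of $\gamma_A$ and $\gamma_{l,w}$, and its cost is at least the optimal one.
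Thus $\E\|z_k-z_l\|_2^2\ge D_l$, and
\[
2\E\langle z_k-z_0,z_l-z_0\rangle=D_k+D_l-\E\|z_k-z_l\|_2^2\le D_k .
\]
Exchanging $k$ and $l$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:round}
For an integer $J\ge1$ and $T>0$, there is a set $\mathcal G_J\subset[0,\infty)^J$ of at most $8^J$ vectors, each of $\ell_2$ norm at least $T$, such that every vector in $[0,\infty)^J$ of norm at least $2T$ dominates a member of $\mathcal G_J$ coordinatewise.
\end{lemma}

\begin{proof}
Shrink the vector to norm $2T$ and round its entries down to multiples of $T/\sqrt J$.
The rounding reduces the norm by at most $T$.
The integer multipliers sum to at most $2J$, so there are at most $\binom{3J}{J}\le8^J$ outcomes.
\end{proof}

\begin{lemma}\label{lem:x}
For $t\ge0$, put
\[
m=\min\big\{p,\max\{1,\lfloor(\kappa\nu/\lambda_1)^2\rfloor\}\big\},\qquad
H=\log(16ep/m),\qquad T=19\nu\sqrt{4H+t}.
\]
Then $\gamma(\|x\|_2^2>8T^2)\le2e^{-t}$.
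\end{lemma}

\begin{proof}
Let $x_{(1)}\ge\cdots\ge x_{(p)}$ be the ordered absolute values of the entries of $x$, with ties broken by index.

\emph{Step 1: ranks at least $m$.}
Let $\mathcal K=\{m,2m,4m,\ldots\}\cap[1,p]$ and $J=|\mathcal K|$.
Then $8^J\le(2p/m)^3\le e^{3H}$ and $\sum_{i\ge m}x_{(i)}^2\le\sum_{k\in\mathcal K}kx_{(k)}^2$.
By Lemma~\ref{lem:round}, the event $\{\sum_{i\ge m}x_{(i)}^2\ge4T^2\}$ is covered by the sets
\[
A=\{z:\sqrt k\,x_{(k)}\ge r_k\text{ for all }k\in\mathcal K\},\qquad r\in\mathcal G_J .
\]
Fix one of them with $\gamma(A)=e^{-h}>0$, and discard the indices with $r_k=0$.
On $A$, let $w_k\in\{0,\pm1\}^p$ equal $\sgn x$ on the $k$ largest coordinates and zero elsewhere.
It has at most $2^k\binom pk\le e^{kH}$ values.
Lemma~\ref{lem:coupling} gives couplings with $D_k\le8k(h+H)$.

Apply Lemma~\ref{lem:twopoint} to $(z_k,z')$.
The sum over $j$ on its left is at least $(r_k/\sqrt k)\{k-\langle w_k(z_k),g'\rangle\}$.
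By independence and $\|\E g'\|_\infty\le1/2$, this has expectation at least $\sqrt k\,r_k/2$.
On the right, $\E V(z_k)=\E V(z_0)$.
Both $\E\{V(z_0)-V(z')\}/\lambda_1$ and $\E\langle u',z_0-z'\rangle$ are at most $\nu\sqrt{2h}$.
Consequently,
\[
\tfrac12\sqrt k\,r_k\le2\nu\sqrt{2h}+\E\langle u',z_k-z_0\rangle .
\]
Multiply by $r_k/\sqrt k$ and sum over $k$.
The vector $u'$ is the same for all $k$, and $\sum_kr_k/\sqrt k\le\sqrt2\|r\|_2$. Hence
\[
\tfrac12\|r\|_2^2\le4\nu\sqrt h\,\|r\|_2+\nu\left(\E\|Y\|_2^2\right)^{1/2},
\qquad Y=\sum_k\frac{r_k}{\sqrt k}(z_k-z_0).
\]
The coefficients are non-negative and the indices are dyadic, so Lemma~\ref{lem:coupling}(iii) yields
\[
\E\|Y\|_2^2\le\sum_{k\le l}\frac{r_kr_l}{\sqrt{kl}}D_k
\le8(h+H)\sum_{k\le l}r_kr_l\sqrt{\frac kl}
\le\frac{8(h+H)}{1-2^{-1/2}}\|r\|_2^2\le28(h+H)\|r\|_2^2 .
\]
Therefore $T\le\|r\|_2\le2(4+\sqrt{28})\nu\sqrt{h+H}\le19\nu\sqrt{h+H}$, that is, $h\ge3H+t$.
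A union bound gives $\gamma(\sum_{i\ge m}x_{(i)}^2\ge4T^2)\le e^{-t}$.
This proves the lemma if $m=1$.

\emph{Step 2: ranks at most $m$.}
Let $m\ge2$, so that $\kappa>0$ and $\lambda_1\sqrt m\le\kappa\nu$.
Let $A=\{\sum_{i\le m}x_{(i)}^2\ge4T^2\}$, and suppose that $\gamma(A)=e^{-h}>0$.
On $A$, Lemma~\ref{lem:round} gives a vector $w(z)$ supported on the $m$ largest coordinates, with $\|w\|_2\ge T$ and each $w_j$ between $0$ and $x_j$.
It has at most $16^m\binom pm\le e^{mH}$ values.
Apply Lemma~\ref{lem:coupling} to this single function to obtain a pair $(z,z')$ with $z\sim\gamma_A$, with $w=w(z)$ independent of $z'$, and with $\E\|z-z'\|_2\le5\sqrt{m(h+H)}$.
By Lemma~\ref{lem:twopoint},
\[
\E\|v-v'\|_2^2\le\frac{4\lambda_1\nu}{\kappa}\,\E\|z-z'\|_2\le20\nu^2\sqrt{h+H}.
\]

If $w_j>0$ and $g_j'\ne1$, then \eqref{eq:outside} gives $v_j\ge w_j$ and $x_j'\le0$, so $v_j'\le|\xi_j'|$.
The case $w_j<0$ is symmetric.
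Thus $|w_j|\le|v_j-v_j'|+|\xi_j'|$ whenever $g_j'\ne\sgn w_j$.
Since $|g_j'|\le1$ and $|\E g_j'|\le1/2$, each of the events $\{g_j'\ne1\}$ and $\{g_j'\ne-1\}$ has probability at least $1/4$.
By independence, and because $H\ge1$,
\[
T^2/4\le2\E\|v-v'\|_2^2+2\tr\Gamma\le42\nu^2(h+H).
\]
Again $T\le19\nu\sqrt{h+H}$, so $\gamma(A)\le e^{-t}$.
The two steps together prove the lemma.
\end{proof}

It remains to pass from $F$ to the original loss.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Up to an additive constant, $\mathcal L(\beta^*+w)-F(w)$ equals
\[
\lambda_1\alpha\{\|\beta^*+w\|_1-\|w\|_1\}
+\lambda_1(1-\alpha)\{\|w-\xi-\theta\|_1-\|w-\xi\|_1\}
-\lambda_2\langle(1-\alpha)\Delta-\alpha\beta^*,w\rangle .
\]
Put $\hat v=\hat\beta-\beta^*$.
If $\kappa>0$, this function of $w$ is Lipschitz with constant $K=\kappa U_0+\lambda_2\|\xi\|_2$.
Adding the strong convexity inequalities for the two objectives gives $\kappa\|\hat v-v\|_2^2\le K\|\hat v-v\|_2$, so $\|\hat v-v\|_2\le U_0+\|\xi\|_2$.
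If $\kappa=0$, either $U_0=\infty$ and there is nothing to prove, or the displayed function vanishes and we choose $v=\hat v$.
In all cases,
\[
\|\hat\beta-\beta^*\|_2\le U_0+2\|\xi\|_2+\|x\|_2 .
\]
Gaussian concentration gives $\|\xi\|_2\le\nu(1+\sqrt{2t})$ with probability at least $1-e^{-t}$.
Lemmas~\ref{lem:mean} and~\ref{lem:x} bound $\|x\|_2$.
Since $p/m\le1+2\Lambda^2$, the number $H$ is at most a universal multiple of $\log(2+\Lambda)$.
Replacing $t$ by $t+\log3$ gives the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Put
\[
d=\lfloor\tfrac16\log_2G\rfloor,\quad \eta=d^{-3},\quad M=\max\{\lambda_1,\tau\},\quad
q=\lceil2^{10d}M^2/\tau^2\rceil,\quad \tau_q=\tau\sqrt q .
\]
We have $2^{5d}M\le\tau_q\le2^{5d+1}M$ and $\min\{\lambda_1/\kappa,\tau\sqrt p\}=GM\ge2^{6d}M$. Hence
\begin{equation}\label{eq:scales}
\max\{\lambda_1,\tau\}\le2^{-5d}\tau_q,\qquad
\kappa\tau_q\le2^{1-d}\lambda_1,\qquad
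q\le4^{1-d}p,\qquad
\phi\le\kappa\le2^{-6d}.
\end{equation}
By the choice of $G_0$, we may assume that $d$ is sufficiently large.
The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in all other parameters.

We start with a polytope that contains a typical normalized vector of Gaussian magnitudes, but has $\ell_1$ diameter bounded away from $2$.
Let
\[
P=\Big\{w\in\R^d:\ \sum_iw_i=1,\quad \eta\le w_i\le\tfrac1{20}\text{ for all }i,\quad
\sum_i\min\{w_i,\tfrac1{2d}\}\ge\tfrac38\Big\}.
\]

\begin{lemma}\label{lem:polytope}
The set $P$ has the following properties.
\begin{itemize}
\item[i.] It is the convex hull of a set $\mathcal V$ of at most $2^{3d+1}$ points.
\item[ii.] For $w,w'\in P$, we have $\|w\|_2^2\le1/20$ and $\|w-w'\|_1\le3/2$.
\item[iii.] If $Z\sim\mathcal N(0,I_d)$, then with probability $1-o(1)$ we have $d/2\le\|Z\|_1\le d$ and $(|Z_i|/\|Z\|_1)_{i\le d}\in P$.
\end{itemize}
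\end{lemma}

\begin{proof}
(i) The set $P$ is convex.
Split it into $2^d$ closed pieces, according to whether each $w_i$ is at most or at least $1/(2d)$.
Each piece is a polytope defined by one equation and $2d+1$ inequalities, so it has at most $2^{2d+1}$ vertices.
Let $\mathcal V$ consist of all these vertices.

(ii) The first claim follows from $\|w\|_2^2\le\|w\|_1\|w\|_\infty$.
For the second, sum the inequality
\[
\min\{w_i,w_i'\}\ge\min\{w_i,\tfrac1{2d}\}+\min\{w_i',\tfrac1{2d}\}-\tfrac1{2d}
\]
to get $\sum_i\min\{w_i,w_i'\}\ge1/4$. Then use $\|w-w'\|_1=2-2\sum_i\min\{w_i,w_i'\}$.

(iii) We have $\E|Z_1|=\sqrt{2/\pi}\in(1/2,1)$ and
$\E\min\{|Z_1|,1/2\}\ge\int_0^{1/2}(1-0.8r)\,dr=0.4$.
By the law of large numbers and a union bound, with probability $1-o(1)$,
\[
d/2\le\|Z\|_1\le d,\qquad \sum_i\min\{|Z_i|,1/2\}\ge3d/8,\qquad d^{-2}\le|Z_i|\le d/40\ \text{ for all }i .
\]
These inequalities imply the claim.
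\end{proof}

Next we define one block of the design.
Let $\Omega=\{\omega\in\{\pm1\}^d:\omega_1=1\}$.
Let $e_1,\ldots,e_d$, $f_0$, and $f_\omega$ ($\omega\in\Omega$) be an orthonormal basis of a Euclidean space, whose dimension is at most $2^d$.
The matrix $B$ has the following columns:
\begin{itemize}
\item $q$ copies of $e_i$ for each $i\le d$;
\item the hub $f_\omega$ for each $\omega\in\Omega$;
\item for each $(\omega,w)\in\Omega\times\mathcal V$, the two connectors
\[
4\sum_{i=1}^d\omega_iw_ie_i-\tfrac14f_\omega\pm\left(\tfrac{15}{16}-16\|w\|_2^2\right)^{1/2}f_0 .
\]
\end{itemize}
By Lemma~\ref{lem:polytope}(ii), all columns are well-defined unit vectors.
Let $I$ index the copies and $O$ the other columns.
Then $|O|\le2^{4d+2}\le q$, so the number $p_0$ of columns satisfies $q\le p_0\le(d+1)q\le p/2$.
For $x\in\R^{p_0}$, let $x_\omega$ be the coefficient of the hub $f_\omega$, and put $[x]=\frac13\|x_I\|_1+\|x_O\|_1$.

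\begin{lemma}\label{lem:certificate}
For each $\omega\in\Omega$ there is a vector $\psi$ with $\|\psi\|_2\le2^d$, $\|B^\top\psi\|_\infty\le2$, and
$\langle\psi,e_i\rangle=\frac5{16}(1+\eta)\omega_i$ for all $i$, such that
\[
\langle\psi,Bx\rangle\le[x]+5\eta|x_\omega|\qquad\text{for all }x\in\R^{p_0}.
\]
\end{lemma}

\begin{proof}
Let $t=\frac54(1+\eta)\le\frac43$ and $\psi=\frac t4\sum_i\omega_ie_i+\sum_{\omega'\in\Omega}\psi_{\omega'}f_{\omega'}$, with the numbers $\psi_{\omega'}$ to be chosen.
The inner product of $\psi$ with a copy has absolute value $t/4\le1/3$.
Its inner product with either connector of $(\omega',w)$ is
\begin{equation}\label{eq:connector}
t\sum_i\omega_i\omega_i'w_i-\psi_{\omega'}/4 .
\end{equation}
Set $\psi_\omega=4(t-1)=1+5\eta$, so that \eqref{eq:connector} equals $1$ when $\omega'=\omega$.

If $\omega'\ne\omega$, the two sign vectors agree in the first coordinate and differ in another, so $|\sum_i\omega_i\omega_i'w_i|\le1-2\eta$.
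As $w$ ranges over $P$, the first term of \eqref{eq:connector} therefore stays in $[-5/4,5/4]$.
By Lemma~\ref{lem:polytope}(ii), it ranges over an interval of length at most $3t/2\le2$.
A shift of at most $1/4$ moves this interval into $[-1,1]$.
So we can choose $|\psi_{\omega'}|\le1$ such that \eqref{eq:connector} lies in $[-1,1]$ for all $w\in P$.

Now every column in $O$ other than $f_\omega$ has inner product with $\psi$ in $[-1,1]$, while $f_\omega$ has inner product $1+5\eta$.
Also $\|\psi\|_2^2\le d/9+2^{d+1}\le4^d$. All claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the design.}
Let $\Sigma$ be block diagonal.
Place $\lfloor p/(2p_0)\rfloor\ge p/(4p_0)$ blocks equal to $(1-\phi)B^\top B+\phi I_{p_0}$ outside the support of $\beta^*$, and an identity block on the remaining coordinates.
Then $\Sigma$ has unit diagonal.
Its smallest eigenvalue is $\phi$, because $B$ has repeated columns.
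Whenever $n>\operatorname{rank}\Sigma$, there is a matrix $X$ with centered columns and $X^\top X/n=\Sigma$.
If $\phi=0$, we use an all-ones block in place of the identity block.
The rank is then at most $1+2^dp/q\le1+2^{-9d}p\le1+p/G$, which gives the last assertion of the theorem.

The loss separates over the blocks.
Fix a block built from $B$, and restrict all vectors to it.
There $\beta^*=0$, and $X^\top\varepsilon/n$ can be represented as
$\sigma n^{-1/2}(\sqrt{1-\phi}\,B^\top\chi_1+\sqrt\phi\,\chi_2)$,
where $\chi_1,\chi_2$ are standard Gaussian vectors, independent of each other and of $\Delta$.
In the variable $x=\tilde\beta-\beta=\Delta-\beta$, the loss on this block is, up to a constant,
\begin{align*}
\Phi(x)={}&\frac12\|r(x)\|_2^2+\sigma\sqrt{\frac\phi n}\,\langle\chi_2,x\rangle
+\frac\phi2\|\Delta-x\|_2^2+\frac{\lambda_2}2\|\alpha\Delta-x\|_2^2+\lambda_1\Pi(x),\\
r(x)={}&\sqrt{1-\phi}\,B(\Delta-x)-\sigma n^{-1/2}\chi_1,\\
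\Pi(x)={}&(1-\alpha)\|x\|_1+\alpha(\|\Delta-x\|_1-\|\Delta\|_1).
\end{align*}
Since $\alpha\le1/3$, the triangle inequality in each coordinate gives
\begin{equation}\label{eq:Pi}
[x]-\|\Delta_O\|_1\le\Pi(x)\le\|x\|_1 .
\end{equation}

\emph{Step 2: a likely event.}
Write $B_I\Delta_I=\tau_q\sum_iZ_ie_i$, so that $Z\sim\mathcal N(0,I_d)$, and put $N=\tau_q\|Z\|_1$.
Call the block \emph{good} if the event in Lemma~\ref{lem:polytope}(iii) occurs and
\[
\|\Delta_O\|_1\le2^{-d/2}\tau_q,\qquad \|\Delta\|_2\le d\tau_q,\qquad
\|\chi_1\|_2\le2^d,\qquad \|\chi_2\|_\infty\le2\sqrt{\log p}.
\]
The first three inequalities hold with probability $1-o(1)$ by Markov's inequality, since
$\E\|\Delta_O\|_1\le2^{2-d}\tau_q$, $\E\|\Delta\|_2^2\le(d+1)\tau_q^2$, and $\E\|\chi_1\|_2^2\le2^d$.
The fourth fails with probability at most $2p_0/p^2\le1/p=o(1)$.
Thus the block is good with probability at least $19/20$.

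In Steps 3 and 4 the block is good.
Then $\eta N\ge\tau_q/(2d^2)$, so any quantity that is exponentially small in $d$ relative to $\tau_q$ is $o(\eta N)$.
Changing the signs of $\Delta,\chi_1,\chi_2$, and $x$ leaves $\Phi$ unchanged.
We may therefore assume that $\omega:=\sgn Z\in\Omega$.

\emph{Step 3: every minimizer is cheap and nearly cancels the source noise.}
Write $(|Z_i|/\|Z\|_1)_i=\sum_{w\in\mathcal V}\pi_ww$ as a convex combination.
Give the coefficient $N\pi_w/8$ to each of the two connectors of $(\omega,w)$, the coefficient $N/16$ to the hub $f_\omega$, and zero to all other columns.
Add $\Delta_O$ on the coordinates in $O$, and call the result $x^\circ$.
Then
\[
Bx^\circ=B\Delta,\qquad \|x^\circ\|_1\le\tfrac5{16}N+\|\Delta_O\|_1\le d\tau_q .
\]
By \eqref{eq:scales}, \eqref{eq:Pi}, and $\sigma\sqrt{(\log p)/n}\le\lambda_1$,
\[
\frac{\Phi(x^\circ)}{\lambda_1}
\le4^d\lambda_1+2\sqrt\phi\,d\tau_q+\frac{2\kappa d^2\tau_q^2}{\lambda_1}+\|x^\circ\|_1
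\le\frac5{16}N+o(\eta N).
\]
Let $x$ be any minimizer of $\Phi$.
From \eqref{eq:Pi} and $\|x\|_1\le3[x]$,
\[
\frac{\Phi(x)}{\lambda_1}\ge\frac{\|r(x)\|_2^2}{2\lambda_1}+(1-6\sqrt\phi)[x]-\|\Delta_O\|_1 .
\]
Comparing the two displays gives $\|r(x)\|_2^2\le\lambda_1N$ and
\begin{equation}\label{eq:cheap}
[x]\le\tfrac5{16}N+o(\eta N).
\end{equation}
The first of these bounds and \eqref{eq:scales} imply
\begin{equation}\label{eq:fit}
2^d\|B(\Delta-x)\|_2\le2^{d+1}\left(\sqrt{\lambda_1N}+2^d\lambda_1\right)=o(\eta N).
\end{equation}

\emph{Step 4: the hub coefficient is large.}
Take $\psi$ from Lemma~\ref{lem:certificate}. It satisfies
$\langle\psi,B\Delta\rangle\ge\frac5{16}(1+\eta)N-2\|\Delta_O\|_1$.
With \eqref{eq:fit} and \eqref{eq:cheap}, this gives
\[
\tfrac5{16}(1+\eta)N-o(\eta N)\le\langle\psi,Bx\rangle
\le\tfrac5{16}N+5\eta|x_\omega|+o(\eta N).
\]
Hence $|x_\omega|\ge\{1/16-o(1)\}N$.
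The estimation error in this coordinate is
\[
|\Delta_\omega-x_\omega|\ge N/20\ge d\tau_q/40 .
\]

\emph{Step 5: summing over the blocks.}
By Markov's inequality, at least half of the blocks built from $B$ are good with probability at least $9/10$.
On that event, using $\tau_q^2=q\tau^2$ and $p_0\le(d+1)q$,
\[
\|\hat\beta-\beta^*\|_2^2\ge\frac p{8p_0}\cdot\frac{d^2q\tau^2}{1600}
\ge\frac{d^2}{12800(d+1)}\,p\tau^2 .
\]
Since $d=\lfloor\frac16\log_2G\rfloor$, the theorem follows.
\end{proof}

\end{document}
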